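# Low-Rank Matrix Completion at the Counting Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $n\times n$ matrix of rank $r$ has $2rn-r^2$ degrees of freedom, so for large $n$ a regular observation pattern needs $2r$ entries in each row and column. We prove that, for Gaussian matrices of any sufficiently large fixed rank, exactly $2r$ suffice for a polynomial-time algorithm to reach arbitrarily small mean squared error. This holds for every regular pattern that expands and has few short cycles, including random patterns and explicit ones. With $2r-1$ entries per row, no estimator succeeds. The main step is an exact reconstruction theorem on the infinite tree. At degree $2r$ the linearized problem conserves the error, and we show that the second-order terms force it to vanish.

## 1. Introduction

In low-rank matrix completion one sees a few entries of a matrix and must infer the others. Counting parameters says how many observations are necessary. It does not say whether an efficient method can work with so few.

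Király, Theran and Tomioka [KTT15, Section 6.3] singled out the extreme case: a random mask with exactly $2r$ observations in each row and column. It exceeds the parameter count by only $r^2$ entries. They conjectured that it is completable. They also noted that solving minor by minor cannot start on it, and that the nuclear norm performed poorly. They suggested that such instances might be computationally hard.

We ask three questions:

- *Can the matrix be estimated efficiently from $2r$ entries per row and column?*
- *What is needed to estimate the single entry $(i,j)$?*
- *Could a slower method use fewer entries?*

We answer them for matrices with Gaussian factors, with the rank large but fixed and $n\to\infty$.

### 1.1. Results

**Can the matrix be estimated efficiently?** Yes, to any prescribed mean squared error, and also under sufficiently small noise (Theorem 3(i)). The number of observations stays exactly $2rn$ as the accuracy improves. The mask can be any fixed regular expander with few short cycles.

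**What is needed for the entry $(i,j)$?** A bounded number of nearby observations and a bounded number of sums over long walks (Algorithm 1). This rests on an exact statement about the infinite tree (Theorem 5).

**Could a slower method use fewer entries?** No mask with $(2r-1)n$ entries allows arbitrarily small error (Theorem 3(ii)). So on regular expanders of large degree $d$ with few short cycles, the largest recoverable rank is exactly $\lfloor d/2\rfloor$, with or without a polynomial time limit.

### 1.2. Tools and themes

**A conservation law.** A row factor can be estimated from its neighbors by weighted least squares. With $2r$ equations in $r$ unknowns, the average leverage is exactly $1/2$. For suitable stationary weights, this makes incoming and outgoing errors balance, so there is no linear contraction.

**A second-order gain.** Suppose a relative error $D>0$ persists. Conservation implies that the posterior mean improves on least squares by about $D^2$. The spread of the Wishart spectrum forces an improvement of about $2D^2$.

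**Long walks.** Sums over walks of logarithmic length put distant parts of the mask in a common coordinate system.

### 1.3. Context and novelty

For incoherent matrices, $O(rn\log n)$ uniform samples allow efficient exact recovery [Har26a, Har26b, Yan26]. With $O(n)$ samples, the guarantees of [KMO10] and [GLZ17] need a degree that grows as the error decreases. The latter uses unions of random regular masks, with degree of order $(r^4+r\log\frac1\epsilon)\log\frac1\epsilon$ at bounded coherence and condition number. These results cover more general matrices than ours, but do not locate the threshold. Detection at bounded degree is studied in [SKZ15, BCN23].

The closest earlier work is non-rigorous. Kabashima et al. [KKMSZ16] predicted a continuous transition at the counting bound when the rank is proportional to $n$. Okajima and Kabashima [OK21] studied Gaussian approximations to belief propagation on sparse masks, and our weights are modeled on such messages. To our knowledge, Theorem 3 is the first efficient guarantee at the critical degree itself.

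Several ingredients are borrowed. The martingale of Section 3.1 is of Kesten–Stigum type. Sums over long paths, and the reduction to a tree with noisy boundary data, come from community detection [Mas14, MNS16]. The notation $\prec$ is a moment version of the stochastic domination used in random matrix theory.

### 1.4. Organization

Section 2 states the main theorem. Section 3 treats the tree, Section 4 gives the algorithm, and Section 5 proves the lower bound. The Appendix collects standard estimates.

## 2. Background and setup

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

**Definition 1.** A *Gaussian matrix of rank $r$* is an $n\times n$ matrix $A_{ij}=\langle x_i,x_j\rangle$, where the $2n$ rows and columns carry independent standard Gaussian vectors in $\mathbb R^r$. A *mask* is a set $E\subseteq[n]\times[n]$, viewed as a bipartite graph. We observe the entries in $E$, with independent $N(0,\sigma^2)$ noise added. The case $\sigma=0$ is allowed.

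**Definition 2.** Let $0<\gamma<1$ and $g=\lfloor\gamma\log n\rfloor$. A vertex is *tree-like* if the vertices within distance $g$ of it induce a tree. A *$(d,\gamma)$-mask* is a $d$-regular mask whose $0/1$ matrix has second singular value at most $(1-\gamma)d$, and in which all but $n^{1-\gamma}$ vertices are tree-like.

For $d\ge3$ and small $\gamma$, a random $d$-regular mask qualifies with high probability. The spectral gap is in [Pud15], and a given vertex fails to be tree-like with probability $O(d^{2g+2}/n)$. The bipartite Ramanujan graphs of [LPS88] are explicit examples.

**Theorem 3.** *There is an absolute constant $d_0$ such that the following holds for all fixed $d\ge d_0$, $\gamma$ and $r$.*

*(i) Let $r\le d/2$ and $\epsilon>0$. There are $\sigma_0>0$ and a randomized algorithm, using $O(n^{C(d,\gamma)})$ arithmetic operations, such that*
$$\mathbb E\|\widehat A-A\|_F^2\le\epsilon n^2$$
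*for all large $n$, every $(d,\gamma)$-mask and every $\sigma\le\sigma_0$.*

*(ii) Let $r>d/2$. There is $c>0$ such that, for all large $n$ and every mask with at most $dn$ entries, every estimator has $\mathbb E\|\widehat A-A\|_F^2\ge cn^2$, even when $\sigma=0$.*

## 3. Reconstruction on the tree

This section asks whether a vector is determined by the observations below it in an infinite tree.

### 3.1. Exact reconstruction at the critical degree

Consider the rooted tree in which every vertex has $\beta$ children. Give the vertices independent standard Gaussian vectors $x_v\in\mathbb R^r$. The *value* of an edge is the inner product of its two vectors. Set
$$Z_v^0=x_v,\qquad Z_v^{t+1}=\frac1\beta\sum_{k\text{ child of }v}\langle x_v,x_k\rangle Z_k^t .$$

**Lemma 4.** *If $\beta>r+2$, then $Z_v^t$ converges in $L^2$ to a vector $Z_v$ with $\mathbb E\langle Z_v,x_v\rangle=r$ and $\mathbb E|Z_v|^2\le r/(1-\frac{r+2}\beta)$.*

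*Proof.* For fixed $x$ and Gaussian $x'$, we have $\mathbb E\langle x,x'\rangle x'=x$ and $\mathbb E\langle x,x'\rangle^2|x'|^2=(r+2)|x|^2$. The first identity makes $Z_v^t$ a martingale. Its $\beta^t$ terms are independent given the earlier generations. By the second identity, its $t$-th increment has second moment at most $r(\frac{r+2}\beta)^t$. ∎

Let $F_v$ consist of all edge values and all vectors $Z_w$ in the subtree rooted at $v$. Applying one orthogonal map to all the $x_w$ preserves their law, fixes the edge values and rotates the $Z_w$. We call this *isotropy*.

**Theorem 5.** *There is $r_0$ such that, if $r\ge r_0$ and $\beta\ge2r-1$, then $x_v$ is almost surely a function of $F_v$.*

The algorithm uses the following finite form.

**Corollary 6.** *Under these hypotheses, take two independent trees with roots $o,o'$, and further independent copies $Z^{(1)},Z^{(2)},\dots$ of $Z_o$. For every $\epsilon>0$ there is a function $\Psi$ of finitely many edge values and finitely many numbers $\langle Z_v,Z^{(m)}\rangle$ such that*
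$$\mathbb E(\Psi-\langle x_o,x_{o'}\rangle)^2\le\epsilon/2 .$$
*One can take $\Psi$ to be a rational polynomial clipped to a bounded interval.*

*Proof.* By Theorem 5, $\langle x_o,x_{o'}\rangle$ is a function of the edge values and the $Z_v$. By isotropy it depends on the $Z_v$ only through their Gram matrix. Averages over $m$ of $\langle Z_v,Z^{(m)}\rangle\langle Z_w,Z^{(m)}\rangle$ converge to a fixed positive multiple of $\langle Z_v,Z_w\rangle$. Now apply martingale convergence, and polynomial approximation on a large compact set. ∎

### 3.2. Proofs

Put $b=2r-1$. Unindexed quantities belong to the root, and indices $k=1,\dots,b$ refer to its first $b$ children. The pairs $(x_k,F_k)$ are independent copies of $(x,F)$ and are independent of $x$. Moreover, $F$ determines each $F_k$ and each $a_k=\langle x,x_k\rangle$. Define
$$\hat x=\mathbb E[x\mid F],\qquad\delta=x-\hat x,\qquad D=\tfrac1r\mathbb E|\delta|^2,\qquad\theta=\hat x/|\hat x| .$$
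To define $\theta$ when $\hat x=0$, we include in $F$ an independent uniform unit vector for every vertex. By isotropy $\theta$ is uniform on the sphere. Let $\Theta$ have rows $\theta_1,\dots,\theta_b$, and put $T_0=(\Theta^\top\Theta)^{-1}$. Lemma A.1 gives the facts we need about $\Theta$ and defines the variable $K_\Theta$.

Suppose Theorem 5 fails. Then **$D>0$ along a sequence with $r\to\infty$**. All asymptotics in this section refer to that sequence.

For deterministic $\alpha>0$, write $X\prec\alpha$, or $X=O_\prec(\alpha)$, if for all fixed $p$ and $\eta>0$ we eventually have $\|X\|_p\le r^\eta\alpha$. Matrices are measured in operator norm unless stated otherwise. By Hölder's inequality such bounds multiply. They also survive conditional expectations and maxima over polynomially many identically distributed variables.

#### 3.2.1. The error is small

**Lemma 7.** $D=O(r^{-1/4})$.

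*Proof.* Lemma 4 and Cauchy–Schwarz give $D\le(r+2)/\beta\le2/3$.

Add an independent standard Gaussian to each $a_k=\langle x,\hat x_k\rangle+\langle x,\delta_k\rangle$. Given the $F_k$, the noise terms are uncorrelated with each other and with $x$. Their variances are $\tau_k=1+\mathbb E[|\delta_k|^2\mid F_k]$. The best linear estimator of $x$ has error $\operatorname{tr}R$, where
$$R=\Big(I+\sum_k\hat x_k\hat x_k^\top/\tau_k\Big)^{-1}.$$
Hence $\mathbb E\operatorname{tr}R\ge rD$. Let $R_1$ omit the first term of the sum, so $R\preceq R_1\preceq I$, and put $X=\theta_1^\top R_1\theta_1$. The Sherman–Morrison formula gives
$$r(1-D)\ge\mathbb E(r-\operatorname{tr}R)=b\,\mathbb E\frac{|\hat x_1|^2X}{|\hat x_1|^2X+\tau_1}.$$

Changing one term changes $\operatorname{tr}R_1$ by at most $1$. So (A1) and the Efron–Stein inequality give $\mathbb E(D-X)_+=O(r^{-1/2})$. The last fraction is at least $f(q)-(D-X)_+/D$, where
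$$q=\frac{|\hat x_1|^2}{|\hat x_1|^2+\tau_1},\qquad f(q)=\frac{qD}{qD+1-q}.$$
The denominator of $q$ is $1+\mathbb E[|x_1|^2\mid F_1]$, so $\mathbb Eq=1-D+O(r^{-1/2})$. The function $f$ is convex and $1/D$-Lipschitz. Therefore
$$1-D\ge\frac{2(1-D)}{2-D}-O(r^{-1/2}/D).$$
Since $D\le2/3$, this gives $D^2=O(r^{-1/2})$. ∎

Put $\kappa=r^{-1/40}$, so that $D^{1/10}=O(\kappa)$. Call an event *negligible* if its probability is $O(D^m)$ for every fixed $m$. Since $r=O(D^{-4})$, such probabilities also absorb all powers of $r$.

**Lemma 8.** $\delta\prec\sqrt{rD}$.

*Proof.* Fix $p=2m$. For a set $I$ of at most $m$ children, let
$$R_I=\Big(rD+\sum_{k\notin I}\hat x_k\hat x_k^\top\Big)^{-1}.$$
We claim that $r\|R_I\|$ has bounded moments of every fixed order. For $\sqrt D\le\eta\le1$,
$$\mathbb P(|\hat x|<\eta\sqrt r)\le\mathbb P(|x|<2\sqrt{\eta r})+D/\eta\le C\eta .$$
Let $\lambda\sqrt r$ be the $\lceil4r/3\rceil$-th largest of the lengths $|\hat x_k|$, $k\notin I$. For the same $\eta$ we get $\mathbb P(\lambda<\eta)\le2^b(C\eta)^{r/2}$. The claim follows because $r\|R_I\|\le K_\Theta/(D+\lambda^2)$.

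Put $c_k=R_\emptyset\hat x_k$ and $\tilde x=\sum_kc_ka_k$. Then $\|\delta\|_p\le2\|x-\tilde x\|_p$, and
$$x-\tilde x=rDR_\emptyset x-\sum_kc_k\langle x,\delta_k\rangle .$$
The first term has $L^p$ norm $O(D\sqrt r)$. By (A2), conditionally on $x$ and the $F_k$, the sum has $p$-th moment at most $C_p\mathbb E(\sum_k|c_k|^2\langle x,\delta_k\rangle^2)^m$.

Expand this power. In a term with index set $I$, use $|c_k|^2\le\|R_\emptyset\|\le\|R_I\|$. The matrix $R_I$ is independent of $x$ and of the children in $I$. Only $O(r^{m-1})$ terms repeat an index, so
$$\mathbb E|\delta|^p\le C_p(rD)^m+C_pr^{-1}\mathbb E|\delta|^p .$$
The last term is finite and can be absorbed into the left side. ∎

We now normalize. Let $N_*^2=\mathbb E[|x|^2\mid F]$. Jensen's inequality gives $1/N_*\prec r^{-1/2}$. The event $|\hat x|<N_*/2$ forces $\mathbb E[|\delta|^2\mid F]\ge\frac34N_*^2$, so it is negligible. Put $N=N_*$ on that event and $N=|\hat x|$ otherwise. Define
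$$\xi=x/N-\theta,\qquad y=x/|x|,\qquad\nu=|x|/N .$$
Then
$$\nu y=\theta+\xi,\qquad \xi,\ \nu-1,\ y-\theta\prec\sqrt D,\qquad\mathbb E|\xi|^2=D+O_\prec(\kappa D).\tag{1}$$

Outside a negligible event, $\mathbb E[\xi\mid F]=0$. Below we treat $\xi$ and the $\xi_k$ as conditionally centered. The resulting errors are $O(D^m)$ for every $m$, and we omit them.

#### 3.2.2. Stationary weights

A *weighting* is a random symmetric matrix $S$ with spectrum in $[D^{1/10},D^{-1/10}]$, generated from $F$ and independent randomness, such that $(F,S)$ is isotropic. Given a weighting, generate $S_k$ from $F_k$, independently for each child. For a unit vector $z$, put
$$s_k(z)=z^\top S_kz,\qquad W(z)=\operatorname{diag}(1/s_k(z)),\qquad T(z)=(\Theta^\top W(z)\Theta)^{-1}.$$
Let $\mu=r/\mathbb E\operatorname{tr}T(y)$. Clipping the eigenvalues of $\mu T(\theta)$ to the permitted interval gives a new weighting $S^+$.

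**Lemma 9.** *There is a weighting for which $(F,S^+)$ and $(F,S)$ have the same law. For it, $S^+=\mu T(\theta)$ outside a negligible event. Moreover $S,S^{-1}\prec1$, and $z^\top Sz-1\prec\kappa$ for each fixed unit vector $z$.*

*Proof.* Let $w$ be an independent uniform unit vector and $s=w^\top Sw$. Let $\mathcal W$ be the set of weightings with $\mathbb E(s+1/s)\le3$. It contains $S=I$. We first show that $S\mapsto S^+$ preserves $\mathcal W$, with bounds uniform over $\mathcal W$.

The $s_k(y)$ are independent copies of $s$. Let $\lambda\ge1$ be least such that all but $r/4$ of them lie in $[1/\lambda,\lambda]$. Then $\mathbb P(\lambda>a)\le2^b(3/a)^{r/4}$, so $\lambda$ has bounded moments. We have $\|T(y)\|\le\lambda K_\Theta$, and this remains true if one child is omitted. If $\Pi$ projects onto the orthogonal complement of the exceptional $\theta_k$, then
$$w^\top T(y)w\ge|\Pi w|^2/(\lambda K_\Theta).$$
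Thus $w^\top T(y)w$ has bounded moments of every fixed positive or negative order, and $\mu\asymp1$.

Omitting one child changes $T(y)$ by a rank-one matrix, and so changes its trace by $O_\prec(1)$. By isotropy, $\mathbb E[\operatorname{tr}T(y)\mid y]$ is constant. Applying (A3) to the martingale that reveals the children, and then (A1), gives
$$\mu\,w^\top T(y)w=1+O_\prec(r^{-1/2}).$$

Outside a negligible event, for all $k$,
$$|s_k(\theta)/s_k(y)-1|\le2D^{-1/5}|\theta-y|\le D^{1/5}.$$
Then $T(\theta)$ lies between $(1\pm D^{1/5})T(y)$. Hence clipping from above occurs only on a negligible event. Clipping from below adds a positive semidefinite matrix of norm at most $D^{1/10}$. So $s^+=w^\top S^+w$ satisfies $s^+-1\prec\kappa$ and $1/s^+\prec1$, and $S^+\in\mathcal W$.

View $\mathcal W$ as a set of joint laws of $(F,S)$. It is convex and weakly compact, since the law of $F$ is fixed and $S$ ranges over a compact set. With the first marginal fixed, weak convergence is weak-$*$ convergence of $\mathbb E[f(S)\mid F]$ for each continuous $f$. This passes to products over independent children. By approximation, it passes to bounded functions measurable in $F$ and continuous in $(S_k)$. The number $\mu$ is also continuous, since $\|T(y)\|\le D^{-1/10}K_\Theta$. So the map is continuous, and the Schauder–Tychonoff theorem gives a fixed point.

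At the fixed point $1/s_k(y)\prec1$, so $T(y)^{-1}\prec1$. Thus clipping from below is also negligible, and the remaining claims follow. ∎

Fix this weighting and take $S=S^+$ at the root. By the *data* we mean $(F,S_1,\dots,S_b)$. The vector $\xi$ is centered given the data. Lemmas 9 and A.1 give
$$T(y)=T_0+O_\prec(\kappa),\qquad\mu=1+O_\prec(\kappa).\tag{2}$$

#### 3.2.3. Weighted least squares

Put
$$\omega_k=\langle y,\xi_k\rangle,\qquad G(z)=T(z)\Theta^\top W(z),\qquad e(z)=-G(z)\omega .$$
Given $y$ and all $(F_k,S_k)$, the $\omega_k$ are independent and centered. Also $\omega_k\prec\sqrt{D/r}$. Suppose a vector $\alpha\prec1$ and a matrix $B\prec1$ are determined by this conditioning. Then (A3) gives
$$\langle\alpha,\omega\rangle\prec\sqrt{D/r},\qquad\sum_{k\ne l}B_{kl}\omega_k\omega_l\prec D/\sqrt r,\qquad|\omega|^2=2D+O_\prec(\kappa D).\tag{3}$$
For the last estimate, condition on $y$ alone.

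Let $\bar a=(a_k/N_k)_k=\Theta x+|x|\omega$. The least squares estimate $G(\theta)\bar a$ has error $|x|e(\theta)$. Therefore
$$u:=\nu e(\theta)-\xi=\theta-G(\theta)\bar a/N$$
is a function of the data.

Let $(\theta_0,S_0,\xi_0)$ be an independent copy of $(\theta,S,\xi)$, and let $\mathbb E_0$ integrate over it. It represents the $2r$-th neighbor of the root. With $s=z^\top S_0z$ and $t=\theta_0^\top T(z)\theta_0$, define
$$\ell(z)=\mathbb E_0\frac t{s+t},\qquad M(z)=4r\,\mathbb E_0\frac{s\,\theta_0\theta_0^\top}{(s+t)^2},\qquad h(z)=4r\,\mathbb E_0\frac{t\,\langle z,\xi_0\rangle^2}{(s+t)^2}.$$
Finally, put
$$\Phi(z)=e(z)^\top M(z)e(z),\qquad J=\mathbb E\,u^\top M(\theta)u .$$
We will obtain incompatible bounds on $J$.

Primes denote derivatives along arbitrary great circles at unit speed, and $\nabla$ is the gradient on the sphere. *The arc* is a shortest arc from $y$ to $\theta$.

**Lemma 10.**

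*(i) Uniformly on the sphere, $W^{\pm1},T^{\pm1},M^{\pm1},G,M',M''\prec1$. The first two derivatives of $W,T,G$ are $O_\prec(1)$ in Frobenius norm.*

*(ii) Uniformly at points of the arc,*
$$M-I,\,M',\,M'',\,\ell',\,\ell''\prec\kappa,\qquad e',\,e''\prec\kappa\sqrt D,\qquad\Phi-D,\,\Phi',\,\Phi'',\,h',\,h''\prec\kappa D .$$

*(iii) $e(y)^\top T_0e(y)=2D+O_\prec(\kappa D)$.*

*Proof.* (i) Let $S_k^\circ$ be the traceless part of $S_k$. Given their spectra, these matrices are independent and Haar rotated. For unit vectors $\alpha,z,w$, the sum $\sum_k\alpha_kz^\top S_k^\circ w$ is therefore centered and subgaussian, with variance proxy $C\max_k\|S_k\|^2/r$. A union bound over $1/4$-nets of the three spheres, of total size $e^{O(r)}$, gives
$$\sup_{z,w}\sum_k(z^\top S_k^\circ w)^2\prec1 .$$
The derivatives of $s_k$ involve only $S_k^\circ$. So $W'$ and $W''$ have Frobenius norm $O_\prec(1)$, and the product rule handles $T$ and $G$.

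For a unit vector $w$, the variable $r\langle\theta_0,w\rangle^2$ has mean $1$ and bounded moments. Hölder's inequality then bounds $M$ and its derivatives. For the inverse, use
$$w^\top Mw\ge\frac{4r(\mathbb E_0|\langle\theta_0,w\rangle|)^2}{\mathbb E_0[(s+t)^2/s]} .$$

(ii) By (i), (1) and (2), on the arc we have $T=T_0+O_\prec(\kappa)$ and $G=T_0\Theta^\top+O_\prec(\kappa)$. By (A1) and Lemma 9, the $L^p(\mathbb E_0)$ norms of $s-1$, $t-1$ and their first two derivatives are $O_\prec(\kappa)$. This proves the claims about $\ell$ and $M$. For $h$, write
$$h(z)=\mathbb E|\xi|^2+r\,\mathbb E_0\Big[\Big(\frac{4t}{(s+t)^2}-1\Big)\langle z,\xi_0\rangle^2\Big]$$
and differentiate.

Let $\rho(z)=(I-\Theta G(z))\omega$. By (3), $\max_k|\rho_k(y)|\prec\sqrt{D/r}$. On the arc, $|\rho(z)-\rho(y)|\prec D$. So $\max_k|\rho_k(z)|\prec\kappa\sqrt D$ there. Now
$$e'=-T\Theta^\top W'\rho,\qquad\rho'=\Theta e' .$$
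Since $W'$ and $W''$ are diagonal with Frobenius norm $O_\prec(1)$, we get $e',e''\prec\kappa\sqrt D$. The bounds on $\Phi'$ and $\Phi''$ follow.

Lastly, $\Phi=\omega^\top\Theta T_0^2\Theta^\top\omega+O_\prec(\kappa D)$. The diagonal entries of this matrix are $\frac12+O_\prec(\kappa)$ by Lemma A.1. So (3) gives $\Phi=D+O_\prec(\kappa D)$.

(iii) Argue in the same way with $\Theta T_0^3\Theta^\top$, whose diagonal entries are $1+O_\prec(\kappa)$. ∎

By (ii), (1) and Cauchy–Schwarz, for any random vector $X$,
$$\xi=e(y)-u+O_\prec(D),\qquad|\mathbb E\langle X,u\rangle|^2\le J\;\mathbb E\,X^\top M(\theta)^{-1}X.\tag{4}$$

#### 3.2.4. The conservation law

**Lemma 11.** $\mathbb E\,\xi^\top M(\theta)\xi=\mathbb E\Phi(y)+O_\prec(\kappa D^2)$.

*Proof.* First take $z=y$. The $2r$ vectors $\theta_k/\sqrt{s_k}$, $0\le k\le b$, are exchangeable. Let $Q$ be the orthogonal projection onto the column space of the matrix with these rows. Sherman–Morrison gives
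$$Q_{00}=\frac t{s+t},\qquad\frac{\sqrt s}{s+t}\langle\theta_0,e(y)\rangle=-\sum_{k\ge1}Q_{0k}\frac{\omega_k}{\sqrt{s_k}} .$$
Since $\operatorname{tr}Q=r$, we have $\mathbb E\ell(y)=\frac12$. Now square the second identity. The cross terms have mean zero. Exchange the indices $0$ and $k$, and use $\sum_{k\ge1}Q_{0k}^2=Q_{00}(1-Q_{00})$. This gives
$$\mathbb E\Phi(y)=4r\sum_{k\ge1}\mathbb E\frac{Q_{0k}^2\omega_k^2}{s_k}=4r\,\mathbb E\frac{Q_{00}(1-Q_{00})\omega_0^2}{s_0}=\mathbb Eh(y).$$

Next we move from $y$ to $\theta$. Suppose $f$ is determined by the data and $f',f''\prec\alpha$ on the arc. By Taylor's theorem and (1),
$$f(y)=f(\theta)+\langle\nabla f(\theta),\xi\rangle+O_\prec(\alpha D),$$
and the middle term has mean zero. Hence
$$\mathbb E\ell(\theta)=\tfrac12+O_\prec(\kappa D),\qquad\mathbb Eh(\theta)=\mathbb E\Phi(y)+O_\prec(\kappa D^2).$$

At $z=\theta$, put $\bar s=\theta_0^\top S\theta_0$. Outside a negligible event, $t=\bar s/\mu$. Exchanging the triples $(\theta,S,\xi)$ and $(\theta_0,S_0,\xi_0)$ preserves their joint law and swaps $s$ with $\bar s$. Thus $\mathbb E\,\bar s/(s+\bar s)=\frac12$, and
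$$(1-\mu)\,\mathbb E\frac{s\bar s}{(\bar s+\mu s)(\bar s+s)}=O_\prec(\kappa D).$$
The expectation tends to $\frac14$, so $\mu-1\prec\kappa D$.

Substitute $t=\bar s/\mu$ in $\mathbb E\,\xi^\top M(\theta)\xi$ and in $\mathbb Eh(\theta)$. Replacing $\mu$ by $1$ changes each by $O_\prec(\kappa D^2)$. The resulting expressions are
$$4r\,\mathbb E\frac{s\langle\theta_0,\xi\rangle^2}{(s+\bar s)^2}\qquad\text{and}\qquad4r\,\mathbb E\frac{\bar s\langle\theta,\xi_0\rangle^2}{(s+\bar s)^2},$$
which are equal by the same exchange. ∎

#### 3.2.5. Third moments

Cubic terms scale as $D^{3/2}$, so they could dominate the terms of order $D^2$. We bound them in terms of $J$.

For a real function $\psi(z,\theta_1,S_1)$, let $[\psi]$ be its supremum norm plus its Lipschitz constant in the unit vector $z$. Put
$$\mathcal S(\psi)=b\,\mathbb E[\psi(y,\theta_1,S_1)\,\omega_1^3],\qquad\Gamma=\sup\{|\mathcal S(\psi)|:\|[\psi]\|_4\le1\}<\infty .$$

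**Lemma 12.** $\Gamma\prec\kappa D(D+\sqrt J)$.

*Proof.* Let $P=I-\Theta T_0\Theta^\top$ and $H(z)=\Theta G(z)$, and put
$$m(z,\theta_1,S_1)=\mathbb E[P_{11}^2H_{11}(z)\mid\theta_1,S_1].$$
We have $P_{11}\ge1/(1+K_\Theta)$ and $H_{11}=\theta_1^\top T\theta_1/s_1$. Lemma 10(i) and Jensen's inequality give $[1/m]\prec1$.

Given $\psi$ with $\|[\psi]\|_4\le1$, set $\varphi=\psi/m$ and $\varphi_k(z)=\varphi(z,\theta_k,S_k)$. Then $\|[\varphi]\|_3\prec1$, uniformly in $\psi$. Define
$$X(z)=\sum_k\varphi_k(z)\,(P\omega)_k^2\,\theta_k .$$
Since $\nu P\omega=P\bar a/N$, the vector $\nu^2X(\theta)$ is a function of the data. So its inner product with $\xi$ has mean zero. By (3), $\max_k(P\omega)_k^2\prec D/r$. Using $\|\Theta\|\prec1$, we get
$$\|X(y)\|_{5/2}\prec D/\sqrt r,\qquad\|\nu^2X(\theta)-X(y)\|_2\prec D^{3/2}/\sqrt r .$$
Together with (4), this yields
$$\mathbb E\langle X(y),e(y)\rangle\prec\kappa D(D+\sqrt J).\tag{5}$$

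Expand the left side in the $\omega_k$. Only pure cubes have nonzero mean, so it equals
$$-\sum_{k,l}\mathbb E[\varphi_k(y)P_{kl}^2H_{kl}(y)\,\omega_l^3]=-\mathcal S(\psi)-\mathcal S(\psi_1),$$
where
$$\psi_1=\mathbb E\Big[\sum_{k\ne1}\varphi_k(z)P_{k1}^2H_{k1}(z)\Bigm|\theta_1,S_1\Big].$$
Here $\max_{k\ne1}P_{k1}^2\prec1/r$ by Lemma A.1, and $H,H'\prec1$ uniformly. So $[\,\cdot\,]$ of the inner sum is at most $O_\prec(1/r)\,(\sum_{k\ne1}[\varphi_k]^2)^{1/2}$. The last factor is independent of the first child. Conditional Cauchy–Schwarz gives $\|[\psi_1]\|_4\prec r^{-1/2}$.

Thus $|\mathcal S(\psi_1)|\le\Gamma/2$ for large $r$. Taking the supremum over $\psi$ in (5) proves the lemma. ∎

#### 3.2.6. Proof of Theorem 5

*Upper bound on $J$.* We have $\nu e(\theta)=\xi+u$, and both $u$ and $M(\theta)$ are functions of the data. By Lemma 11,
$$J=\mathbb E\,\nu^2\Phi(\theta)-\mathbb E\Phi(y)+O_\prec(\kappa D^2).$$
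Substitute
$$\nu^2=1+2\langle\theta,\xi\rangle+|\xi|^2,\qquad\Phi(\theta)=\Phi(y)-\langle\nabla\Phi(y),\xi\rangle+O_\prec(\kappa D^2).$$
Using $\mathbb E\langle\theta,\xi\rangle=0$, (1) and Lemma 10(ii), we obtain
$$J=D^2+\mathbb E\langle V,\xi\rangle+O_\prec(\kappa D^2),\qquad V=2(\Phi(y)-D)y-\nabla\Phi(y)\prec\kappa D .$$
By (4), replacing $\xi$ by $e(y)$ costs $O_\prec(\kappa D(D+\sqrt J))$.

Write $\Phi=\omega^\top B\omega$ with $B=G^\top MG$, and let $G_1$ be the first column of $G$. Again only pure cubes contribute, so $\mathbb E\langle V,e(y)\rangle=\mathcal S(\psi)$ for
$$\psi=\mathbb E\big[\langle\nabla B_{11}(z)-2B_{11}(z)z,\ G_1(z)\rangle\bigm|\theta_1,S_1\big].$$
Lemma 10(i) gives $[\psi]\prec1$. By Lemma 12, $J=D^2+O_\prec(\kappa D(D+\sqrt J))$. Hence
$$J\le(1+o(1))D^2.\tag{6}$$

*Lower bound on $J$.* The vector $X=T_0\theta$ is a function of the data, so $\mathbb E\langle X,\xi\rangle=0$. Since $\theta=\nu y-\xi$,
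$$\mathbb E\langle X,u\rangle=\mathbb E\,\nu^2\langle T_0y,e(\theta)\rangle-\mathbb E\,\nu\langle T_0\xi,e(\theta)\rangle .$$
The variable $\langle T_0y,e(y)\rangle$ is centered, and is $O_\prec(\sqrt{D/r})$ by (3). Also $e(\theta)-e(y)\prec\kappa D$. So the first expectation on the right is $O_\prec(\kappa D)$. By (4), (6) and Lemma 10(iii), the second is $(2+o(1))D$. Moreover,
$$\mathbb E\,X^\top M(\theta)^{-1}X=\tfrac1r\mathbb E\operatorname{tr}T_0^2+o(1)=2+o(1).$$
The inequality in (4) now gives $J\ge(2-o(1))D^2$. Since $D>0$, this contradicts (6). ∎

### 3.3. Discussion

The parameter count enters through $\operatorname{tr}Q=r$ in Lemma 11. The gain comes from the spectrum of $T_0$, which has mean about $1$ and second moment about $2$. The proof makes no Gaussian approximation to the posterior and needs no lower bound on $D$ in terms of $r$. This is why it gives $D=0$ at a fixed rank.

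## 4. Completing single entries

We now ask how to obtain the inputs of $\Psi$ from a finite mask. Fix a $(d,\gamma)$-mask, put $\beta=d-1$, and assume $\max(r_0,6)\le r\le d/2$ and $\sigma\le1/10$. Asymptotics now refer to $n\to\infty$, and constants may depend on $d$ and $\gamma$. Put $\varrho=1.01(r+2)/\beta<1$.

### 4.1. Inner products from long walks

A *walk from* a directed edge $e$ is a non-backtracking walk that starts at the head of $e$ and does not begin by reversing $e$. These walks form a $\beta$-ary tree, on which we define $Z_e^t$ as in Section 3.1. For a walk $P$, let $a(P)$ be the product of the observed values along it.

**Definition 13.** A walk is *clean* if all its vertices are tree-like, and any two of them more than $g/2$ steps apart have graph distance greater than $g/4$.

Let $L=\lceil C_0\log n\rceil$, where $C_0=C_0(d,\gamma)$ is large. For directed edges $e,f$, let $L'\in\{L,L+1\}$ have the parity of the distance between their heads. Define
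$$Y(e,f)=\frac{dn}{\beta^{L'+1}}\sum_Pa(P).$$
The sum is over clean walks of length $L'$ from $e$ whose reversals are walks from $f$.

**Proposition 14.** *Let $e,f$ be independent uniform directed edges. For fixed $t$, uniformly over the masks and $\sigma$,*
$$\mathbb E\big(Y(e,f)-\langle Z_e^t,Z_f^t\rangle\big)^2\le C\varrho^{t/2}+C_t\sigma^2+o(1).$$

### 4.2. Computing an entry

The function $\Psi$ of Corollary 6 depends only on $r,d,\epsilon$. It is built into the algorithm.

> **Algorithm 1.** Completion of one entry.
>
> *Input:* the mask, the observations and a position $(i,j)$. *Output:* $\widehat A_{ij}$.
>
> 1. Choose uniform directed edges pointing to $i$ and to $j$.
> 2. Unfold the walks from these edges into two trees, to the depth used by $\Psi$, ordering children at random. Each tree vertex $v$ corresponds to a directed edge $e_v$.
> 3. For each $Z^{(m)}$ used by $\Psi$, choose an independent uniform directed edge $f_m$.
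> 4. Compute the required numbers $Y(e_v,f_m)$ by listing all walks.
> 5. Return $\Psi$, evaluated on the observed edge values, with $Y(e_v,f_m)$ in place of $\langle Z_v,Z^{(m)}\rangle$.

Each sum lists at most $\beta^{L+1}=n^{O(1)}$ walks. The exponent does not depend on $\epsilon$.

### 4.3. Proofs

#### 4.3.1. Proof of Proposition 14

We use two facts about a uniformly random walk from a directed edge.

(a) There is $L_0=O(\log n)$ such that, after at least $L_0$ steps, the last edge is any given directed edge of the appropriate orientation with probability $(1+o(1))/(dn)$. Indeed, the non-backtracking operator is unitarily block diagonal with blocks of size at most two. Its eigenvalues are $\pm1$ and the roots of $z^2-\lambda z+\beta$, for adjacency eigenvalues $\lambda$ [LP16, Proposition 3.1]. By the spectral gap, all but the simple eigenvalues $\pm\beta$ are bounded away from $\beta$ in modulus.

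(b) If the starting vertex is tree-like and $j\le g$, then after at least $j$ steps the walk is at any given vertex with probability at most $d\beta^{-j}$. Indeed, after $j$ steps every directed edge has probability at most $\beta^{-j}$, and the transition matrix is doubly stochastic.

By (b), a walk of length $L'$ from a uniform edge fails to be clean with probability
$$O(Ln^{-\gamma}+L^2\beta^{-g/4})=o(1).\tag{7}$$

*The conditional mean.* Condition on $e,f$ and on the vectors and noise within distance $t$ of their heads. Let $\bar Y$ be the conditional mean of $Y$. A clean walk is self-avoiding, and meets these two balls only in its first and last $t$ steps. Call these pieces $P_1,P_2$, with inner endpoints $v_1,v_2$. The conditional mean of $a(P)$ is
$$a(P_1)a(P_2)\langle x_{v_1},x_{v_2}\rangle .$$
By (a), all walks with given $P_1,P_2$ together have normalized weight $(1+o(1))\beta^{-2t}$. By (7), discarding the unclean ones changes this by $o(1)$ on average over $e,f$. Therefore
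$$\mathbb E(\bar Y-\langle Z_e^t,Z_f^t\rangle)^2\le C_t\sigma^2+o(1).$$

*The variance.* Walks with no common vertex outside the two balls are conditionally independent. Every $a(P)$, and its conditional mean, is a polynomial with nonnegative coefficients in independent centered Gaussians. Products of these have nonnegative mean. So it suffices to bound the normalized sum of $\mathbb E\,a(P)a(P')$ over pairs that meet outside the balls.

Fix $P$. Split $P'$ into $k$ *excursions*, which share only their endpoints with $P$, and $k+1$ possibly empty *runs* along $P$. Let the runs have total length $s$. Since $P$ is clean, each excursion is longer than $g/4$. We claim that
$$\mathbb E\,a(P)a(P')\le r(r+2)^{k+1}(\varrho\beta)^s.\tag{8}$$

First let $\sigma=0$. The multigraph $P+P'$ is connected, has degrees $2$ and $4$, and has at most $s+k+1$ vertices of degree $4$. Wick's formula sums $r^{\#\text{closed trails}}$ over pairings of the half-edges at the vertices. At a vertex of degree $4$, at most one of the three pairings disconnects its component. Induction gives the bound $r(r+2)^{s+k+1}$.

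Noise replaces $A_{ij}^2$ by $A_{ij}^2+\sigma^2$ on shared edges. Multiplying a polynomial with nonnegative coefficients by $A_{ij}^2$ does not decrease its mean. So noise costs a factor at most $(1+\sigma^2)^s$, which proves (8).

The normalized number of walks $P$ is at most $2$. The normalized sum over $P'$ is $O(n)$ times an expectation over a random walk. Once the direction of a run is chosen, each of its steps has probability at most $1/\beta$. By (b), an excursion of given length ends on $P$ with probability $O(L\beta^{-g/4})$. Summing over lengths and directions, the pairs with given $k$ and $s$ contribute at most
$$n\,(CL^3)^{k+1}\beta^{-kg/4}\varrho^s.\tag{9}$$

Choose a constant $k_0$ with $\beta^{-k_0g/4}\le n^{-2}$. Then choose $C_0$ so that $\varrho^{L/2}\le n^{-2}$ and $L\ge2k_0L_0$. By (9), the terms with $k>k_0$ or $s\ge L/2$ sum to $o(1)$. This includes $k=0$.

In every remaining term, some excursion has length at least $L_0$. By (a), it ends on $P$ with probability $O(L/n)$, which cancels the factor $n$. If $k\ge2$, another excursion supplies a factor $\beta^{-g/4}$, and the total is $o(1)$.

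If $k=1$, the two run lengths determine the endpoint of the excursion, which is reached with probability at most $2/n$. Meeting outside the balls requires $s>t$. These terms contribute at most $C\sum_{s>t}(s+1)\varrho^s\le C'\varrho^{t/2}$. ∎

#### 4.3.2. Proof of Theorem 3(i)

Take $d_0=2\max(r_0,6)$. We may assume $r=\lfloor d/2\rfloor$. Otherwise the algorithm adds its own independent Gaussian matrix of the missing rank, and subtracts it at the end.

Run Algorithm 1 at a uniform position $(i,j)$, and fix $t$. With probability $1-o(1)$, all the trees involved, extended by $t$ levels, embed disjointly in the mask. We may then couple their vectors with those of Corollary 6.

Each $e_v$ is uniform among the edges of its orientation and is independent of the $f_m$. Apply Proposition 14 and Lemma 4, taking first $t$ large, then $\sigma_0$ small, and then $n$ large. The inputs given to $\Psi$ become arbitrarily close in probability to those of Corollary 6. Since $\Psi$ is bounded and continuous, $\mathbb E(\widehat A_{ij}-A_{ij})^2\le\epsilon$. Running the algorithm at all $n^2$ positions proves the claim. ∎

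**Remark 15.** The proof still works if any $n^{1-\gamma}$ fixed entries are withheld: require clean walks to avoid them, and return $0$ if a local tree meets one. In particular, one may delete the $r^2$ surplus entries, as in the conjecture of [KTT15].

## 5. Below the counting bound

Counting dimensions shows that smaller masks leave infinitely many completions. To prove Theorem 3(ii), we must also exclude accurate approximation. We use a volume argument.

*Proof of Theorem 3(ii).* Suppose an estimator has error at most $\eta n^2$, where $0<\eta<1$. We may take it to be deterministic. Projecting $\widehat A$ to rank at most $r$ at most doubles its Frobenius distance from $A$. Write $A=UV^\top$ and $x=(U,V)\in\mathbb R^{2rn}$. Constants $C$ depend only on $r$.

Choose $B\subseteq E$ indexing a basis of the rows of the generic Jacobian of $x\mapsto A_E$. Then $k=|B|\le(2r-1)n$. Choose a set $I$ of $k$ coordinates for which the corresponding minor $p(x)$ is not identically zero. This is an integer polynomial of degree $k$.

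For a standard Gaussian $\zeta$, we have $\inf_{z\in\mathbb C}\mathbb E\log|\zeta-z|>-\infty$. Factoring $p$ in one variable at a time therefore gives $\mathbb E\log|p|\ge-Cn$. Hadamard's inequality gives $\mathbb E\log^+|p|\le Cn$. By Markov's inequality, there is a set $\mathcal X$ of probability at least $1/3$ on which
$$|p|\ge e^{-Cn},\qquad|A_B|\le C\sqrt n,\qquad\|\widehat A-A\|_F\le4\sqrt\eta\,n,$$
and on which $U^\top U/n$ and $V^\top V/n$ have spectrum in $[\frac12,2]$.

On $\mathcal X$, the matrix $U=AV(V^\top V)^{-1}$ is within $C\sqrt{\eta n}$ of a matrix whose columns lie in the column space of $\widehat A$. The analogous statement holds for $V$. So, given $A_E$, the point $x$ is that close to a subspace of dimension at most $2r^2$. As $|x|\le C\sqrt n$, it lies in one of $C_\eta$ balls of radius $C\sqrt{\eta n}$, where $C_\eta$ does not depend on $n$.

By Bézout's theorem, a complex fiber of $x\mapsto A_B$ has at most $2^k$ irreducible components. On each component meeting $\{p\ne0\}$, the vector $A_E$ is constant, because its differential vanishes there. Hence, given only $A_B$, the point $x$ lies in one of $2^kC_\eta$ such balls.

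Let $\phi(x)=(A_B,x_{I^c})$. Since $|I^c|\ge n$, the formula for the volume of a ball gives
$$\operatorname{vol}\phi(\mathcal X)\le C_\eta C^n\eta^{n/2}.$$
On $\mathcal X$, the map $\phi$ has Jacobian determinant $\pm p$ and is at most $2^k$-to-one. Therefore
$$\tfrac13\le\operatorname{vol}\mathcal X\le e^{Cn}2^k\operatorname{vol}\phi(\mathcal X)\le C_\eta(C'\sqrt\eta)^n .$$
This is false for small fixed $\eta$ and large $n$. ∎

## 6. Discussion and outlook

For Gaussian matrices of large rank on regular expanders with few short cycles, the parameter count is both the statistical and the computational threshold for accurate estimation. The critical degree lies on the tractable side.

The theorem concerns arbitrarily small constant error. It does not give exact completion, and it does not prove the algebraic completability conjecture of [KTT15]. The constant $d_0$ and the function $\Psi$ are not explicit. We are left with these **open questions**:

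- Find the **smallest rank** for which Theorem 5 holds.
- Decide whether **exact completion** at degree $2r$ is possible in polynomial time.
- Prove that an **explicit message passing rule** succeeds at degree $2r$ in nearly linear time.
- Extend the conservation law to **irregular masks**, and decide whether efficient estimation begins exactly at the completability transition conjectured in [KTT15].

## Appendix A. Probabilistic fundamentals

### A.1. Moment inequalities

Let $p\ge2$. For a uniform unit vector $w\in\mathbb R^r$ and a fixed matrix $B$,
$$\|w^\top Bw-\operatorname{tr}B/r\|_p\le C_p\|B\|_F/r.\tag{A1}$$
For independent centered vectors $X_k$ in a Hilbert space, the Marcinkiewicz–Zygmund inequality states
$$\Big\|\sum X_k\Big\|_p\le C_p\Big\|\Big(\sum|X_k|^2\Big)^{1/2}\Big\|_p.\tag{A2}$$
For martingale differences $X_k$, Burkholder's inequality gives
$$\Big\|\sum X_k\Big\|_p^2\le C_p\sum\|X_k\|_p^2.\tag{A3}$$
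Applied twice, (A3) bounds $\|\sum_{k\ne l}B_{kl}X_kX_l\|_p$ by $C_p\|B\|_F\max_k\|X_k\|_p^2$ for independent centered scalars.

We also use Gromov–Milman concentration: a $1$-Lipschitz function on $SO(r)$ is subgaussian with variance proxy $C/r$.

### A.2. Random unit vectors

**Lemma A.1.** *Let $\Theta$ have $b=2r-1$ independent uniform unit rows in $\mathbb R^r$, and let $\Theta_I$ consist of the rows in $I$. Then*
$$K_\Theta=\|\Theta\|^2+\max_{|I|\ge4r/3}\|(\Theta_I^\top\Theta_I)^{-1}\|$$
*has bounded moments of every fixed order as $r\to\infty$. Up to errors $O_\prec(r^{-1/2})$,*
$$\tfrac1r\operatorname{tr}T_0=1,\quad\tfrac1r\operatorname{tr}T_0^2=2,\quad\theta_k^\top T_0^2\theta_k=\tfrac12,\quad\theta_k^\top T_0^3\theta_k=1,\quad\theta_k^\top T_0\theta_l=0\ \ (k\ne l).$$

*Proof.* Obtain $\Theta$ by normalizing the rows of a standard Gaussian matrix $X$. For $4r/3\le m\le2r$, the smallest singular value of an $m\times r$ Gaussian matrix is below $\eta\sqrt r$ with probability at most $(C\eta)^{m-r+1}$ [HMT11, Proposition 10.4]. A union bound over $I$, with the usual tail bounds for $\|X\|$ and the row lengths, proves the first claim.

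Replacing $\Theta$ by $X/\sqrt r$ changes each displayed quantity by $O_\prec(r^{-1/2})$. After this replacement, each has gradient $O_\prec(r^{-1/2})$ as a function of $X$. By the Gaussian Poincaré inequality in $L^p$, each is within $O_\prec(r^{-1/2})$ of its mean.

The off-diagonal means vanish by sign symmetry. The others follow from $\sum_k\theta_k^\top T_0^j\theta_k=\operatorname{tr}T_0^{j-1}$ and the inverse Wishart moments [vR88]:
$$\mathbb E\operatorname{tr}(X^\top X)^{-1}=\frac r{b-r-1},\qquad\mathbb E\operatorname{tr}(X^\top X)^{-2}=\frac{r(b-1)}{(b-r)(b-r-1)(b-r-3)} .\qquad∎$$
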